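\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Rnu}{R_{\nu}}
\newcommand{\AR}{A_{R,\nu}}
\newcommand{\FR}{F_{R,\nu}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{SAME APPROXIMATION, SHORTER PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Von Mises--Fisher learning requires the Bessel ratio $I_{\nu+1}/I_\nu$ at high orders and at every concentration. Peng et al.\ showed that their three-term approximation AR is within $\nu^{-3}$ of this ratio on the whole nonnegative axis when $\nu\ge10/9$. Their proof confines the solution of a nonlinear error equation between two barriers, and a companion paper adds a second stage to reach $1/(4\nu^3)$. We obtain the sharper bound directly, for every $\nu\ge1/3$, by a proof that takes less than a page with all algebra shown. After multiplication by the concentration, the error equation can be read as a linear equation whose coefficient is at least $2\nu$. Evaluating it at one point, where the error is largest, gives the bound. The argument needs no barriers, no case distinction, no estimate of the quadratic error term, and no expansion of the error at the origin.
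\end{abstract}

\section{Introduction}

A learning objective that contains a special function is often evaluated through an elementary substitute. Since the arguments reached during training are not known in advance, the substitute needs an error bound that holds everywhere. In von Mises--Fisher (vMF) learning with feature dimension $p=2\nu+2$, the function to be replaced is
\[
 \Rnu(x)=\frac{I_{\nu+1}(x)}{I_\nu(x)},
\]
where $I_\nu$ is the modified Bessel function of the first kind.

\citet{peng2026same} replace $\Rnu$ and its primitive by an elementary pair called AR/FR. Their main guarantee, Theorem~2 of that paper, is that the ratio error is at most $\nu^{-3}$ for all $\nu\ge10/9$ and $x\ge0$. Their bounds on scores and objectives all follow from it. The proof shows that the error cannot cross two constant barriers, and it closes with a numerical margin of $11/2000$. \citet[Theorem~6 and Appendix~E]{peng2026accurate} first derive the same enclosure and then refine the barrier argument to gain a factor of four.

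We start from the same Riccati equation and arrange the error equation differently. Multiplying it by $x$ turns its singular coefficient into the constant $2\nu+1$. The nonlinear terms can then be absorbed into this coefficient, and they lower it by less than one. \textbf{The linear part of the Riccati equation is enough to control the error on the entire axis.}

This paper contributes the following:
\begin{enumerate}
\item \textbf{A proof without barriers.} We derive the uniform ratio bound from one residual computation and one evaluation at a maximum point. Appendix~\ref{app:proof} contains the whole proof, which assumes only textbook identities for $I_\nu$.
\item \textbf{Both known constants in one pass.} The argument gives $1/(4\nu^3)$ with no preliminary enclosure, and it applies from $\nu=1/3$. A termwise estimate covers the remaining positive orders.
\end{enumerate}

\section{Residual and damping of the ratio approximation}
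\label{sec:setup}
\subsection{The vMF ratio and the AR/FR pair}
For $\nu>0$ and $x>0$, we use Bessel's equation and the derivative formula
\begin{equation}
 x^2I_\nu''+xI_\nu'=(\nu^2+x^2)I_\nu,
 \qquad xI_\nu'=\nu I_\nu+xI_{\nu+1}.
 \label{eq:bessel}
\end{equation}
The defining series $I_\nu(x)=\sum_{n\ge0}(x/2)^{2n+\nu}/(n!\,\Gamma(n+\nu+1))$ shows that $\Rnu$ is positive and smooth for $x>0$, and continuous at zero with $\Rnu(0)=0$ \citep[10.25.1, 10.25.2, 10.29.2]{dlmf}. The vMF potential $\Phi_\nu(x)=\log(x^{-\nu}I_\nu(x))$, extended continuously to zero, is a primitive of $\Rnu$.

With $s=\sqrt{\nu^2+x^2}$, the approximation of \citet{peng2026same} is
\begin{equation}
 \AR(x)=\frac{x}{\nu+s}-\frac{x}{2s^2}+\frac{x(4\nu^2-x^2)}{8s^5},
 \label{eq:ar}
\end{equation}
and $\FR$ denotes a primitive of $\AR$. We write $R$ and $A$ when the order is fixed.

\subsection{The error equation}
By \eqref{eq:bessel}, the exact ratio solves the Riccati equation
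\begin{equation}
 R'+\frac{2\nu+1}{x}R+R^2=1.
 \label{eq:riccati}
\end{equation}
Define the \emph{residual} $\rho$ and the \emph{damping} $k$ by
\[
 \rho=x^2\Bigl(A'+\frac{2\nu+1}{x}A+A^2-1\Bigr),
 \qquad k=2\nu+1+xR+xA.
\]
Since $R^2-A^2=(R+A)(R-A)$, the error $e=R-A$ satisfies
\begin{equation}
 xe'+ke=-\rho/x.
 \label{eq:error}
\end{equation}
The damping contains the unknown function $R$. We need only a lower bound on $k$, however, and for that the sign of $R$ suffices.

\section{Why the barrier argument needs fine constants}
\label{sec:barriers}
Up to a rescaling of $x$, \citet{peng2026same} write the error equation as
\[
 e'=-\rho/x^2-Ke-e^2,\qquad K=\frac{2\nu+1}{x}+2A.
\]
This form has two costs. The first term of $K$ vanishes at infinity, so a uniform lower bound on $K$ requires an accurate lower bound on $A$. The term $e^2$ must also be dominated, which is possible only while $e$ is known to be small. Equation~\eqref{eq:error} has neither cost. Its forcing term carries an extra factor $x$, which is harmless because $\rho/x^2$ decays like $s^{-3}$. Table~\ref{tab:comparison} lists the resulting changes.

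\begin{table}[htbp]
\centering\small
\caption{\textbf{Steps that follow the residual estimate.} Both proofs first compute and bound the Riccati residual of $A$.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{peng2026same} & This paper\\
\midrule
Coefficient of $e$ & $K\ge3919/2000$, by a split at $x=2\nu$ & $k\ge2\nu$, from $R\ge0$\\
 & and an auxiliary bound for $x\ge2\nu$ & and $xA\ge-1$\\
Quadratic term & Dominated with margin $11/2000$ & Absent\\
Origin & Expansions of $R$ and $A$ & $e(0)=0$\\
Final step & First contact with each of two barriers & One maximum point\\
\midrule
Result & $\nu^{-3}$ for $\nu\ge10/9$ & $1/(4\nu^3)$ for $\nu\ge1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{A direct certificate for AR/FR}
\subsection{Uniform fidelity certificate}
\begin{theorem}[Uniform ratio error bound]
\label{thm:main}
If $\nu\ge1/3$ and $x\ge0$, then
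\begin{equation}
 |\Rnu(x)-\AR(x)|\le\frac1{4\nu^3}.
 \label{eq:main}
\end{equation}
\end{theorem}
This contains Theorem~2 of \citet{peng2026same}. For the proof, we express $xA$ through $t=x^2/s^2\in[0,1)$. A two-line computation of the residual then leads to $|\rho|/x\le1/(2\nu^2)$, and the same expression shows that $k\ge2\nu$. Where $|e|$ is largest, the two terms on the left of \eqref{eq:error} cannot have opposite signs. Hence $2\nu|e|\le1/(2\nu^2)$ at that point. Appendix~\ref{app:proof} carries out each step, and Appendix~\ref{app:small} shows separately that \eqref{eq:main} also holds for $0<\nu<1/3$.

\subsection{Learning-level fidelity}
Consider finitely many classes with unit directions $\mu_j$, concentrations $\kappa_j\ge0$, and real biases $b_j$. For a feature $f$, a label $y$, and a temperature $\tau>0$, set
\[
 r_j=\norm{\kappa_j\mu_j+f/\tau},\qquad
 q_j=\Phi_\nu(r_j)-\Phi_\nu(\kappa_j),\qquad
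 \ell=\log\sum_j\exp(q_j+b_j)-q_y-b_y.
\]
Let $\widehat q_j$ and $\widehat\ell$ be the same quantities with $\FR$ in place of $\Phi_\nu$. The propagation argument of \citet{peng2026same}, recalled in Appendix~\ref{app:learning}, gives the following.

\begin{corollary}[Score and loss bounds]
\label{cor:learning}
For $\nu\ge1/3$,
\[
 |q_j-\widehat q_j|\le\frac{\norm f}{4\tau\nu^3},
 \qquad |\ell-\widehat\ell|\le\frac{\norm f}{2\tau\nu^3}.
\]
\end{corollary}
Averaging over samples and views recovers their bound on the two-view objective, divided by four.

\section{Discussion}
The simplification lies in the passage from residual to error. The residual itself must still be computed, since this is where the coefficients of $\AR$ enter. The later steps use little about the approximation: any $A$ that is continuous on $[0,\infty)$ and differentiable for $x>0$, with $A(0)=0$ and $xA\ge-1$, satisfies
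\[
 \sup_{x\ge0}|R-A|\le\frac1{2\nu}\sup_{x>0}\frac{|\rho|}{x}.
\]
No smallness assumption on $\rho$ is involved. We do not claim that the constant $1/4$ is optimal, and all bounds refer to exact arithmetic.

\section{Conclusion}
The AR/FR ratio error obeys a first-order equation with damping at least $2\nu$ and forcing at most $1/(2\nu^2)$. The cubic certificate is the quotient of these two numbers.

\paragraph{AI Use Statement.}
An AI system produced the proof and the text.

\paragraph{Reproducibility Statement.}
Every calculation appears in Appendix~\ref{app:theory} and can be checked by hand. No step relies on computer algebra or numerical evaluation.

\clearpage
\appendix
\begin{center}
{\Large\bfseries SAME APPROXIMATION, SHORTER PROOF\par}
\medskip
{\Large Supplementary Material\par}
\end{center}

\section{Related work}
\label{app:related}

\paragraph{Certificates for AR/FR.}
The approximation \eqref{eq:ar}, its cubic bound, and the plan of estimating its Riccati residual come from \citet{peng2026same}. Formula~\eqref{eq:residual} below is their residual, multiplied by $-x^2$ and rederived in other variables. The constant $1/4$ is due to \citet{peng2026accurate}. Our contribution is the shorter route to both bounds through \eqref{eq:error}, and we assume no result from either paper.

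\paragraph{Bessel ratio bounds and expansions.}
The comparison of $xI_\nu'/I_\nu$ with $\sqrt{\nu^2+x^2}$ goes back to \citet{gronwall1932}. Two-sided ratio bounds were given by \citet{amos1974} and refined by \citet{ruiz2016}, \citet{segura2022}, and \citet{segura2026}, among others. Qualitative analysis of the Riccati equation, including weighting the ratio by powers of $x$, is a standard tool in this literature. The terms of \eqref{eq:ar} arise by logarithmic differentiation of Debye's large-order expansion; see \citet{olver1954} and, for error bounds in exponential form, \citet{dunster2017}. Our variable $t$ is one minus the square of the usual Debye variable $\nu/s$.

\paragraph{Maximum principles and defect estimates.}
Evaluating a differential equation at an extremum is a classical device \citep{protter1967}. So is bounding the error of an approximate solution by its defect under a one-sided Lipschitz condition \citep[Section~I.10]{hairer1993}. The last step of our proof is an elementary instance of both ideas.

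\section{Theoretical proofs}
\label{app:theory}

\subsection{Proof of the uniform ratio bound}
\label{app:proof}

Fix $\nu\ge1/3$, so that $s\ge\nu\ge1/3$. For $x>0$, put
\[
 D=x\frac{\mathrm d}{\mathrm dx},\qquad
 t=\frac{x^2}{s^2}\in(0,1),\qquad
 c=\frac{t(4-5t)}8\in\Bigl[-\frac t8,\frac t2\Bigr].
\]
Then $Ds=st$ and $Dt=2t(1-t)$. Using $x^2/(\nu+s)=s-\nu$ and $4\nu^2-x^2=s^2(4-5t)$, write
\[
 w=\nu+xR=\frac{DI_\nu}{I_\nu},\qquad
 W=\nu+xA=s-\frac t2+\frac cs.
\]
Bessel's equation reads $D^2I_\nu=s^2I_\nu$, so $Dw+w^2=s^2$.

\paragraph{Residual.}
We have
\begin{align*}
 DW&=st-t(1-t)+\frac{Dc-tc}{s},\\
 W^2&=s^2-st+\frac{t^2}4+2c-\frac{tc}{s}+\frac{c^2}{s^2}.
\end{align*}
Add these lines. Since $t^2/4+2c=t(1-t)$ and $Dc=t(1-t)(1-5t/2)$,
\begin{equation}
 \rho=DW+W^2-s^2=\frac{Dc-2tc}{s}+\frac{c^2}{s^2}
 =\frac ts\Bigl(1-\frac92t+\frac{15}4t^2+\frac{c^2}{ts}\Bigr).
 \label{eq:residual}
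\end{equation}
The bracket is at most $1$, because $\frac{15}4t^2\le\frac{15}4t$ and $c^2/(ts)\le t/(4s)\le\frac34t$. It is at least $\frac{15}4(t-\frac35)^2-\frac7{20}>-1$. With $s^2\ge2\nu x$ and $s\ge\nu$, this gives
\begin{equation}
 \frac{|\rho|}{x}\le\frac{t}{xs}=\frac{x}{s^3}\le\frac1{2\nu^2}.
 \label{eq:forcing}
\end{equation}

\paragraph{Damping.}
Let $e=R-A$, so that $w-W=xe$. Subtract $DW+W^2=s^2+\rho$ from $Dw+w^2=s^2$ and divide by $x$:
\begin{equation}
 xe'+ke=-\rho/x,\qquad k=1+w+W.
 \label{eq:linear}
\end{equation}
Here $w\ge\nu$ and $W\ge s-\frac12-\frac1{8s}\ge\nu-1$, so $k\ge2\nu$.

\paragraph{Maximum point.}
The error is continuous on $[0,\infty)$ and $e(0)=0$. Given $X\ge0$, let $\xi$ maximize $e^2$ on $[0,X]$. We may assume $e(\xi)\ne0$. Then $\xi>0$, and comparison with points to its left gives $e(\xi)e'(\xi)\ge0$. Multiply \eqref{eq:linear} by $e$, evaluate at $\xi$, and apply \eqref{eq:forcing}:
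\[
 2\nu\,e(\xi)^2\le \xi e(\xi)e'(\xi)+k(\xi)e(\xi)^2\le\frac{|e(\xi)|}{2\nu^2}.
\]
Therefore $|e(X)|\le|e(\xi)|\le1/(4\nu^3)$, which proves Theorem~\ref{thm:main}. \qed

\subsection{Extension to small orders}
\label{app:small}
This extension is not needed for Theorem~\ref{thm:main}. Let $0<\nu<1/3$ and $X>0$. A maximum point of $R$ on $[0,X]$ is positive and has $R'\ge0$, so \eqref{eq:riccati} gives $R\le1$ there. Thus $R$ and $x/(\nu+s)$ both take values in $[0,1]$. The other two terms of \eqref{eq:ar} have absolute values at most $x/(2s^2)\le1/(4\nu)$ and $x/(2s^3)\le1/(4\nu^2)$. Consequently
\[
 4\nu^3|R-A|\le4\nu^3+\nu^2+\nu<1,
\]
and \eqref{eq:main} holds for every $\nu>0$. \qed

\subsection{Proof of the score and loss bounds}
\label{app:learning}
We have $q_j-\widehat q_j=\int_{\kappa_j}^{r_j}e(x)\,\mathrm dx$, and the triangle inequality gives $|r_j-\kappa_j|\le\norm f/\tau$. Theorem~\ref{thm:main} therefore bounds each score error by $\delta=\norm f/(4\tau\nu^3)$. When every score moves by at most $\delta$, so does the log-sum-exp term of $\ell$. The target score contributes at most another $\delta$, which proves Corollary~\ref{cor:learning}. \qed

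\end{document}
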